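# How Loose Is the Clique Relaxation for Wireless Scheduling in Normed Spaces?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The clique relaxation of the Maximum Weighted Independent Set (MWIS) problem is exact on perfect conflict graphs, and simulations show it to be nearly exact on small geometric ones. We study its worst-case gap when links are points of a $d$-dimensional normed space and conflict within unit distance. For $d\ge4$ we prove that every graph covered by $2^{d-3}+1$ cliques, however large, is such a conflict graph for a suitable norm. The gap can therefore exceed $2^{d-4}$, even if no three links can transmit together. We prove matching upper bounds for every norm under a restriction on the interference degree. The gap is at most $(1+o(1))2^d$ if that degree is two, and at most $2^{d+o(d)}$ if it is subexponential in $d$. Without this restriction we have only the upper bound $3^d$. We also show that the largest possible interference degree has order $3^d$, even for strictly convex norms. Finally, we give planar networks, with circular interference regions of two sizes, whose gap tends to 2.**

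***Index Terms*—Wireless networks, scheduling, maximum weighted independent set problem, clique relaxation, imperfection ratio, normed spaces, disk graphs.**

## I. Introduction

Links of a wireless network that interfere with each other cannot be served in the same time slot. The admissible schedules are thus the independent sets of a *conflict graph*, and the policy of [2] attains maximum throughput by solving an MWIS problem on that graph in every slot. Paschalidis, Huang and Lai [1] replace this problem by its *clique relaxation*, which asks only that each clique receive at most one unit of service. They solve it by message passing and find it almost always integral on small random networks. They also ask how tight it is for other topologies and interference models. We address the worst-case form of that question.

Our model is the following. Link $i$ has a position $\mathbf p_i\in\mathbb R^d$, and two distinct links $i,j$ conflict exactly when
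$$\|\mathbf p_i-\mathbf p_j\|\le1. \tag{1}$$
The norm is arbitrary, so the interference region may be any centrally symmetric convex body, the same for all links. We call a graph obtained in this way a *$d$-dimensional conflict graph*. Its *gap* is the largest ratio, over all weights, between the value of the relaxation and that of the best schedule.

A standard volume argument bounds the gap by $3^d$. The best earlier lower bound that we know of comes from sphere packing and is about $2^{0.6d}$. Our results are as follows.

1. For $d\ge4$, every graph covered by $2^{d-3}+1$ cliques is a $d$-dimensional conflict graph, for a norm that depends on the graph (Theorem IV.1). It follows that the gap can exceed $2^{d-4}$ (Theorem IV.2).
2. The order $2^d$ is correct for networks of any size with interference degree two. The base 2 remains correct for every interference degree between $2$ and $2^{o(d)}$ (Corollary V.4). The same argument determines, asymptotically, the least dimension needed to realize any graph whose independence number is subpolynomial in its clique cover number (Theorem V.5).
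3. The interference degree can be $2\cdot3^{d-2}$ and never exceeds $3^d$ (Theorem VI.1). This determines, up to a constant factor, the worst-case strength of the stability condition in [1].
4. In the plane, circular interference regions of two sizes give a gap arbitrarily close to 2 (Theorem VI.2).

We do not determine the gap for unrestricted interference degree, where it remains between $2^{d-4}$ and $3^d$. The first three results describe growth with the dimension, and only the fourth gives a new gap in dimensions two and three.

Sec. II reviews earlier work and Sec. III collects definitions. Sec. IV contains the construction and Sec. V the upper bounds. Sec. VI treats maximal schedules and planar networks. Sec. VII concludes, and the proofs are gathered in Sec. VIII.

**Notational Conventions:** Vectors are written in boldface, and a prime denotes transposition. For a set $\mathscr S$ of links, $x(\mathscr S)=\sum_{i\in\mathscr S}x_i$. Balls are closed and, unless called Euclidean, refer to the norm in (1). The unit ball is $K$. Sums of sets are Minkowski sums.

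## II. Related Work

The gap is the *imperfection ratio* of Gerke and McDiarmid [3]. For unit disk graphs they bound it by $1+2/\sqrt3$ and observe that powers of cycles approach $3/2$. The upper bound is used for admission control in [4]. For disk graphs, with equal or unequal radii, the best published asymptotic lower bound that we know on the ratio of chromatic number to clique number is also $3/2$; see [5] and, for unit disks, the recent account in [7]. Bruhn [6] proved that $3/2$ is correct for unit disk graphs with independence number two. Theorem VI.2 shows that his bound fails once two radii are allowed.

For dense uniform deployments, the ratio of chromatic number to clique number tends to the reciprocal of the packing density of $K$ [8]. With the bound of [9], this gives the estimate of about $2^{0.6d}$ mentioned above. That route cannot give order $2^d$ for any norm, because every symmetric convex body has a packing of density $\Omega(d2^{-d})$ [10]. The related ratios for coloring and piercing translates of a convex body are studied in [11], [12].

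We use several ideas from the theory of antipodal sets, surveyed in [16]. Danzer and Grünbaum [13] bounded the size of such sets by $2^d$ by packing half-size copies of their convex hull. Lemma V.1 is a weighted, local form of their argument. Gerencsér and Harangi [14] came within a factor two of that bound by perturbing a cube at rapidly decreasing scales. We use their theorem in Sec. IV and adapt their perturbation to a larger grid in Sec. VI. Replacing antipodal points by curved arcs is an idea from the study of antipodal families [15], and defining a norm from a hull of difference vectors is standard [16].

The interference degree was introduced in [17] as the quantity that governs maximal scheduling. Geometrically it is a kissing number. Talata [18] constructed strictly convex bodies whose translative kissing number has order at least $7^{d/2}$, and conjectured an upper bound $(3-c)^d$, with $c>0$, for all strictly convex bodies (see [16]). Theorem VI.1 rules out such a bound.

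## III. Background Material and the Clique Relaxation

Let $\mathscr G=(\mathscr V,\mathscr E)$ be a conflict graph with $\mathscr V=\{1,\dots,N\}$. Let $\mathscr N_i^+$ consist of $i$ and its neighbors. We write $\alpha$, $\omega$ and $\chi$ for the independence, clique and chromatic numbers, and $\theta$ for the least number of cliques that cover $\mathscr V$. The *interference degree* $\kappa(\mathscr G)$ is the largest size of an independent set contained in some $\mathscr N_i^+$. Thus $\kappa\le\alpha$.

For weights $\mathbf w\ge\mathbf 0$, the clique relaxation is
$$\begin{array}{ll}\max&\mathbf w'\mathbf x\\ \text{s.t.}&x(\mathscr C)\le1\quad\text{for every clique }\mathscr C,\\ &\mathbf x\ge\mathbf 0.\end{array}\tag{2}$$
We call $\mathbf x$ *feasible* if it satisfies these constraints. The gap $\Gamma(\mathscr G)$ is the largest ratio, over nonzero $\mathbf w\ge\mathbf 0$, of the value of (2) to the maximum weight of an independent set.

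With unit transmission rates, the throughput region of the network is the convex hull $\mathscr P_I$ of the incidence vectors of independent sets [2]. The gap is the smallest factor by which all feasible rate vectors must be divided to bring them into $\mathscr P_I$.

In a $d$-dimensional conflict graph, the links in any ball of radius $1/2$ form a clique. A feasible $\mathbf x$ therefore puts mass at most 1 in each such ball.

The next lemma allows us to place the links first and choose the norm afterwards. Its proof is in Sec. VIII-A.

**Lemma III.1** *Given $\mathscr G$ and points $\mathbf p_1,\dots,\mathbf p_N\in\mathbb R^d$, let $K_0$ be the convex hull of $\mathbf 0$ and the vectors $\pm(\mathbf p_i-\mathbf p_j)$, $(i,j)\in\mathscr E$. Suppose that $\mathbf p_i-\mathbf p_j\notin K_0$ whenever $i\ne j$ are nonadjacent. Then $\mathscr G$ is the conflict graph of these points for some strictly convex norm.*

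We use three published results.

- **Acute sets [14].** For every $n\ge2$ there are $2^{n-1}+1$ points $\mathbf v_a\in\mathbb R^n$ such that
$$(\mathbf v_b-\mathbf v_a)'(\mathbf v_c-\mathbf v_a)>0\quad\text{whenever }b\ne a\text{ and }c\ne a.\tag{3}$$
- **The Motzkin–Straus inequality [19].** Every probability vector $\boldsymbol\pi$ on the nodes of a graph satisfies $\sum_i\pi_i\,\pi(\mathscr N_i^+)\ge1/\alpha$.
- **Greedy covering [20].** If a family of subsets of an $M$-element set has a fractional cover of total weight $L$, then it has a cover by at most $(1+\ln M)L$ members.

## IV. Realizing Conflict Graphs

Fix $d\ge4$ and put $k=2^{d-3}+1$. Suppose that $\mathscr V$ is partitioned into cliques $\mathscr C_1,\dots,\mathscr C_k$, some of which may be empty. Fig. 1 places each clique on a short parabolic arc near one point of an acute set. All arcs share the same two additional coordinates, in which they have pairwise independent directions.

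---

1) Choose $\mathbf v_1,\dots,\mathbf v_k\in\mathbb R^{d-2}$ satisfying (3), and translate them so that their sum is $\mathbf 0$.

2) For a small $\epsilon>0$, place link $i\in\mathscr C_a$ at
$$\mathbf p_i=\big((1-\epsilon i^2)\mathbf v_a,\ \epsilon i,\ \epsilon ia\big)\in\mathbb R^d.$$

3) Choose the norm by Lemma III.1.

Fig. 1. Placement of a graph covered by $k$ cliques.

---

With this placement, the difference of any two positions on different arcs is a vertex of the convex hull of all differences. We can therefore include it in the unit ball, or leave it out, without affecting any other pair. The proof is in Sec. VIII-B.

**Theorem IV.1** *Let $d\ge4$. Every graph with $\theta\le2^{d-3}+1$ is a $d$-dimensional conflict graph, for a strictly convex norm that depends on the graph.*

The theorem restricts neither the sizes of the cliques nor the edges between them. We use this freedom to let every clique carry almost one unit in (2), while allowing no three links to transmit together. The proof is in Sec. VIII-C.

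**Theorem IV.2** *For every $d\ge4$ there is a $d$-dimensional conflict graph with $\alpha=2$ and $N/\omega>2^{d-3}$. In particular, it satisfies*
$$\Gamma(\mathscr G)>2^{d-4}\qquad\text{and}\qquad\chi>2^{d-4}\omega.$$

In this network the uniform rates $1/\omega$ satisfy every clique inequality and add up to more than $2^{d-3}$ packets per slot. No policy serves more than two. In geometric terms, no three of the translates $\mathbf p_i+K/2$ are pairwise disjoint, yet more than $2^{d-3}$ points are needed to pierce them all.

## V. Upper Bounds on the Gap

A greedy schedule reduces the problem to bounding the mass of one neighborhood. We therefore consider a nonempty set $\mathscr U$ of links whose positions lie in a ball of radius 1. For $\eta>0$ and nonempty $\mathscr S\subseteq\mathscr U$, define
$$F(\mathscr S)=\operatorname{conv}\{\mathbf p_i:i\in\mathscr S\}+\eta K,\qquad v(\mathscr S)=\frac{\operatorname{vol}F(\mathscr S)}{\operatorname{vol}K}.$$
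Then
$$\eta^d\le v(\mathscr S)\le(1+\eta)^d.\tag{4}$$

**Lemma V.1** *Let $0<r\le1/2$, and let $\mathbf x\ge\mathbf 0$ be a vector on $\mathscr U$ with mass at most 1 in every ball of radius $r$. For every nonempty $\mathscr S\subseteq\mathscr U$,*
$$\sum_{i\in\mathscr S}x_i\,\frac{v(\mathscr S\cap\mathscr N_i^+)}{v(\mathscr S)}\le\Big(\frac{1+\eta}{r}\Big)^d.\tag{5}$$

The proof is in Sec. VIII-D. The ratios in (5) may be tiny, since removing a few points can collapse a convex hull. We get around this by choosing $\mathscr S$ to optimize a trade-off between mass and volume. Any subset of such an $\mathscr S$ that has much less volume must also have much less mass. This leads to the following bound, proved in Sec. VIII-E.

**Lemma V.2** *Under the assumptions of Lemma V.1, suppose that no independent subset of $\mathscr U$ has more than $\kappa$ links. For every $t\in(0,1]$,*
$$x(\mathscr U)\le r^{-d}(1+t)^d(1+1/t)^{td}\,\kappa^{1/t}.\tag{6}$$

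Let $\Lambda_\kappa(d)$ be the supremum of $x(\mathscr U)$ over all norms on $\mathbb R^d$, all sets $\mathscr U$ in a unit ball with independence number at most $\kappa$, and all feasible $\mathbf x$. Note that $\Lambda_1(d)=1$. The next theorem is proved in Sec. VIII-F.

**Theorem V.3** *Every $d$-dimensional conflict graph with interference degree at most $\kappa$ satisfies $\Gamma(\mathscr G)\le\Lambda_\kappa(d)$. Moreover:*

*(a) $\Lambda_\kappa(d)\le3^d$.*

*(b) For $\kappa\ge2$, $\ \Lambda_\kappa(d)\le e^{2/d}\,2^d+d^2\ln(1+d^2)\,\Lambda_{\kappa-1}(d)$.*

*(c) For $t\in(0,1]$, $\ \Lambda_\kappa(d)\le2^d(1+t)^d(1+1/t)^{td}\kappa^{1/t}$.*

Part (a) is the standard bound, included for comparison. In part (c), the factor $(1+t)(1+1/t)^t$ tends to 1 as $t\to0$. Combining the theorem with Theorem IV.2 gives our main conclusion.

**Corollary V.4** *Let $\Gamma(d,\kappa)$ be the supremum of the gap over all $d$-dimensional conflict graphs with interference degree at most $\kappa$. As $d\to\infty$,*
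$$2^{d-4}<\Gamma(d,2)\le(1+o(1))\,2^d.$$
*For each fixed $\kappa\ge2$, $\Gamma(d,\kappa)$ is within a polynomial factor of $2^d$. Whenever $2\le\kappa\le2^{o(d)}$, we have $\Gamma(d,\kappa)=2^{d+o(d)}$.*

The construction and the volume bound also agree for individual graphs. Let $\dim(\mathscr G)$ be the least $d$ for which $\mathscr G$ is a $d$-dimensional conflict graph. The following result is proved in Sec. VIII-G.

**Theorem V.5** *For every sequence of graphs with $\theta\to\infty$ and $\log\alpha=o(\log\theta)$,*
$$\dim(\mathscr G)=(1+o(1))\log_2\theta(\mathscr G).$$

## VI. Maximal Schedules and Planar Networks

For unit transmission rates, the policy of [1] is shown there to be stable when the arrival rates satisfy $\lambda(\mathscr N_i^+)<1$ for all $i$. The maximum of $\lambda(\mathscr N_i^+)$, over all $i$ and all $\boldsymbol\lambda\in\mathscr P_I$, equals $\kappa$. The condition therefore holds throughout $c\mathscr P_I$ exactly when $c<1/\kappa$. The next theorem, proved in Sec. VIII-H, shows that this fraction has order $3^{-d}$ in the worst case.

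**Theorem VI.1** *Every $d$-dimensional conflict graph has $\kappa\le3^d$. For every $d\ge3$ there is one with $\kappa=2\cdot3^{d-2}$, for a strictly convex norm. The unit ball of that norm can be touched by $2\cdot3^{d-2}$ pairwise disjoint translates of itself.*

A feasible vector can thus put mass of order $3^d$ on one neighborhood. Better estimates of $\Lambda_\kappa(d)$ alone cannot remove the restriction on $\kappa$ from Corollary V.4.

We now turn to the Euclidean plane and allow links to have different ranges. Each link is a closed disk, and two links conflict when their disks meet. The networks below consist of a ring of small disks that almost pass through the origin, surrounded by a ring of very large disks. The proof is in Sec. VIII-I.

**Theorem VI.2** *For every $m\ge1$ there is a family of $8m$ disks, with only two different radii, whose conflict graph has $\alpha=2$ and $\omega=2m+1$. Hence*
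$$\Gamma(\mathscr G)\ge2-\frac2\omega\qquad\text{and}\qquad\chi\ge2\omega-2.$$
*The same graph is a conflict graph of the form (1) in Euclidean $\mathbb R^3$.*

In particular, for any $c>1/2$, limiting the load of every clique to $c$ is not a valid admission rule for all planar networks with two ranges.

## VII. Conclusions

A convex, translation-invariant interference rule in dimension $d\ge4$ can produce any pattern of conflicts between $2^{d-3}+1$ cliques. As a result, the clique relaxation can overestimate throughput by a factor of order $2^d$. This order is exact for interference degree two, and the exponential rate is exact for subexponential interference degree. In the plane, two ranges already allow a loss approaching a factor 2.

Two questions remain open here. The first is whether $2^{d+o(d)}$ bounds the gap of all $d$-dimensional conflict graphs. By Theorem V.3(c), any family with gap $(2+\epsilon)^d$ must have exponential interference degree. The second is the exact gap for disk graphs, for which we have proved only a lower bound.

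## VIII. Proofs

### A. Proof of Lemma III.1

*Proof:* The set $K_0$ is compact, convex and symmetric about the origin. Add to it a Euclidean ball so small that the sum still excludes the finitely many differences of nonadjacent links. The sum is the unit ball of a norm and contains $K_0$ in its interior. This norm is less than 1 on differences of adjacent links and greater than 1 on differences of nonadjacent links. Adding a sufficiently small positive multiple of the Euclidean norm preserves these inequalities and makes the norm strictly convex. ∎

### B. Proof of Theorem IV.1

*Proof:* We use the placement of Fig. 1. Fix $i\in\mathscr C_a$ and $j\in\mathscr C_b$ with $a\ne b$. Put $\mathbf u=\mathbf v_a-\mathbf v_b$ and $h_c=\mathbf u'\mathbf v_c$ for $1\le c\le k$. By (3), $h_a>h_c$ for all $c\ne a$, and $h_b<h_c$ for all $c\ne b$. The numbers $h_c$ sum to zero, so $h_a>0>h_b$.

Since $a\ne b$, there are numbers $\nu_1,\nu_2$ with
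$$\nu_1+a\nu_2=2ih_a,\qquad\nu_1+b\nu_2=2jh_b.$$
Let $\varphi$ be the linear function on $\mathbb R^d$ with coefficient vector $(\mathbf u,\nu_1,\nu_2)$. It does not depend on $\epsilon$. Substitution gives
$$\varphi(\mathbf p_l)=\begin{cases}h_a\big(1+\epsilon i^2-\epsilon(l-i)^2\big),&l\in\mathscr C_a,\\[2pt] h_b\big(1+\epsilon j^2-\epsilon(l-j)^2\big),&l\in\mathscr C_b.\end{cases}$$
Hence $i$ is the unique maximizer of $\varphi(\mathbf p_l)$ within $\mathscr C_a$, and $j$ is the unique minimizer within $\mathscr C_b$.

For every $c$ and every $l\in\mathscr C_c$, we have $\varphi(\mathbf p_l)\to h_c$ as $\epsilon\to0$. For small $\epsilon$, therefore, $i$ is the unique maximizer and $j$ the unique minimizer over all links. Consequently,
$$\varphi(\mathbf p_l-\mathbf p_m)<\varphi(\mathbf p_i-\mathbf p_j)\quad\text{for all ordered pairs }(l,m)\ne(i,j),\tag{7}$$
including those with $l=m$. There are finitely many choices of $(i,j)$, so one $\epsilon$ serves for all of them.

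Distinct nonadjacent links $i,j$ belong to different cliques. For such a pair, (7) strictly separates $\mathbf p_i-\mathbf p_j$ from $\mathbf 0$ and from every difference of adjacent links. Lemma III.1 now applies. ∎

### C. Proof of Theorem IV.2

*Proof:* We use the standard deletion method. Put $k=2^{d-3}+1$, and choose $\delta\in(0,1)$ so that $(k-\delta)/(1+k\delta)>k-1$. Take $k$ groups of $n$ nodes each. Form a random graph $\mathscr H$ by joining each pair of nodes from different groups independently with probability $p=n^{-0.9}$.

The expected number of triangles is at most $(knp)^3=o(n)$. The probability that two different groups contain subsets of size at least $\delta n$ each, with no edge between them, is at most
$$k^24^n\exp(-p\delta^2n^2)=o(1).$$
For large $n$ there is thus an outcome with at most $\delta n$ triangles and no such pair of subsets. Delete one node from each triangle, and let $\mathscr G$ be the complement of the remaining graph.

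Then $N\ge(k-\delta)n$ and $\alpha(\mathscr G)\le2$. The groups are cliques of $\mathscr G$, so $\mathscr G$ is a $d$-dimensional conflict graph by Theorem IV.1. A clique of $\mathscr G$ has $\delta n$ or more nodes in at most one group. Hence $\omega\le(1+k\delta)n$, and
$$N/\omega>k-1=2^{d-3}.$$
In particular $\mathscr G$ is not complete, so $\alpha=2$. The vector with all entries $1/\omega$ is feasible, which gives $\Gamma(\mathscr G)\ge N/(2\omega)$ with unit weights. Finally, $\chi\ge N/\alpha=N/2$. ∎

### D. Proof of Lemma V.1

*Proof:* For $i\in\mathscr S$ put $\mathscr T_i=\mathscr S\cap\mathscr N_i^+$, and define
$$Q_i=\mathbf p_i+\frac r{1+\eta}\big(F(\mathscr T_i)-\mathbf p_i\big).$$
The convex set $F(\mathscr T_i)$ contains $\mathbf p_i$, and $r/(1+\eta)\le1$. Thus $Q_i\subseteq F(\mathscr T_i)\subseteq F(\mathscr S)$.

By (1), $F(\mathscr T_i)\subseteq\mathbf p_i+(1+\eta)K$, so $Q_i\subseteq\mathbf p_i+rK$. If a point $\mathbf z$ belongs to $Q_i$, then $\mathbf p_i$ lies in the ball of radius $r$ about $\mathbf z$. Therefore $\sum_{i:\mathbf z\in Q_i}x_i\le1$ for every $\mathbf z$. Integrating over $F(\mathscr S)$ yields
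$$\Big(\frac r{1+\eta}\Big)^d\sum_{i\in\mathscr S}x_i\operatorname{vol}F(\mathscr T_i)=\sum_{i\in\mathscr S}x_i\operatorname{vol}Q_i\le\operatorname{vol}F(\mathscr S),$$
which is (5). ∎

### E. Proof of Lemma V.2

*Proof:* We may assume that $x(\mathscr U)>0$. Take $\eta=t$, and let $\mathscr S$ maximize $x(\mathscr S)/v(\mathscr S)^t$ among the nonempty subsets of $\mathscr U$. Comparing $\mathscr S$ with $\mathscr U$ and using (4), we obtain
$$x(\mathscr U)\le(1+1/t)^{td}\,x(\mathscr S).\tag{8}$$

For $i\in\mathscr S$, put $\pi_i=x_i/x(\mathscr S)$ and $\mathscr T_i=\mathscr S\cap\mathscr N_i^+$. Comparing $\mathscr S$ with $\mathscr T_i$ gives $v(\mathscr T_i)/v(\mathscr S)\ge\pi(\mathscr T_i)^{1/t}$. It follows that
$$\Big(\frac{1+t}r\Big)^d\ \ge\ x(\mathscr S)\sum_{i\in\mathscr S}\pi_i\,\pi(\mathscr T_i)^{1/t}\ \ge\ x(\mathscr S)\Big(\sum_{i\in\mathscr S}\pi_i\,\pi(\mathscr T_i)\Big)^{1/t}\ \ge\ x(\mathscr S)\,\kappa^{-1/t}.$$
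The first step uses Lemma V.1. The second is Jensen's inequality, since $1/t\ge1$. The third is the Motzkin–Straus inequality for the graph induced by $\mathscr S$. Together with (8), this proves (6). ∎

### F. Proof of Theorem V.3

*Proof:* Let $\mathbf x$ be feasible and $\mathbf w\ge\mathbf 0$. Repeatedly select a remaining link of largest weight, and delete it together with its remaining neighbors. The selected links form an independent set $\mathscr I$. The links deleted with $i$ belong to $\mathscr N_i^+$ and have weight at most $w_i$. The set $\mathscr N_i^+$ lies in a unit ball and has independence number at most $\kappa$. Hence
$$\mathbf w'\mathbf x\le\sum_{i\in\mathscr I}w_i\,x(\mathscr N_i^+)\le\Lambda_\kappa(d)\sum_{i\in\mathscr I}w_i,$$
which proves the first assertion. Now let $\mathscr U$ and $\mathbf x$ be as in the definition of $\Lambda_\kappa(d)$.

(a) The balls $\mathbf p_i+K/2$, $i\in\mathscr U$, lie in one ball of radius $3/2$. Those containing any given point have total mass at most 1. Comparing volumes gives $x(\mathscr U)\le3^d$.

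(b) Put $L=\Lambda_{\kappa-1}(d)$, which is positive and, by (a), finite. Take $\eta=d^{-2}$, and let $\mathscr S$ maximize
$$x(\mathscr S)-dL\ln v(\mathscr S)$$
among the nonempty subsets of $\mathscr U$. Comparison with $\mathscr U$, together with (4), gives
$$x(\mathscr U)\le x(\mathscr S)+d^2L\ln(1+d^2).\tag{9}$$

Fix $i\in\mathscr S$ and let $\mathscr T_i=\mathscr S\cap\mathscr N_i^+$. Any independent subset of $\mathscr S\setminus\mathscr T_i$ stays independent when $i$ is added, so it has at most $\kappa-1$ links. Thus $x(\mathscr S\setminus\mathscr T_i)\le L$. Comparison of $\mathscr S$ with $\mathscr T_i$ now gives
$$dL\ln\frac{v(\mathscr S)}{v(\mathscr T_i)}\le x(\mathscr S)-x(\mathscr T_i)\le L.$$
Every volume ratio in (5) is therefore at least $e^{-1/d}$. Lemma V.1 with $r=1/2$ yields
$$x(\mathscr S)\le e^{1/d}\,2^d(1+d^{-2})^d\le e^{2/d}\,2^d.$$
Substituting in (9) proves (b).

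(c) This is Lemma V.2 with $r=1/2$. ∎

### G. Proof of Theorem V.5

*Proof:* For $\theta\ge2$, Theorem IV.1 gives $\dim(\mathscr G)\le\lceil\log_2\theta\rceil+3$.

For the converse, realize $\mathscr G$ in dimension $d=\dim(\mathscr G)$. The sets $\mathscr N_i^+$, with $i$ in a maximal independent set, cover $\mathscr V$, and there are at most $\alpha$ of them. Let $\mathscr U$ be one of these sets. For $\rho>0$, choose a maximal subset $\mathscr U_0\subseteq\mathscr U$ whose pairwise distances exceed $\rho$. Every link of $\mathscr U$ is within distance $\rho$ of $\mathscr U_0$. The balls of radius $\rho/2$ about the links of $\mathscr U_0$ are disjoint, so $|\mathscr U_0|\le(1+2/\rho)^d$.

First take $\rho=1/2$. Then $\mathscr U$ is covered by at most $5^d$ cliques, and so $\theta\le\alpha5^d$. The hypotheses now imply that $d\to\infty$ and $\log\alpha=o(d)$.

Next take $\rho=1/(2d)$ and $r=1/2-\rho$, so that $r^{-d}\le4\cdot2^d$ for $d\ge2$. Apply Lemma V.2 to $\mathscr U_0$, with $\kappa=\alpha$ and with $t$ tending to zero slowly enough. It shows that every nonnegative vector on $\mathscr U_0$ with mass at most 1 in each ball of radius $r$ has total mass at most $2^{d+o(d)}$. By linear programming duality, $\mathscr U_0$ has a fractional cover by such balls of weight at most $2^{d+o(d)}$.

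Since $\ln|\mathscr U_0|\le d\ln(1+4d)$, greedy covering gives a cover of $\mathscr U_0$ by at most $2^{d+o(d)}$ balls of radius $r$. The concentric balls of radius $1/2$ cover $\mathscr U$, and the links in each of them form a clique. Thus $\theta\le\alpha\,2^{d+o(d)}=2^{d+o(d)}$, as required. ∎

### H. Proof of Theorem VI.1

*Proof:* The incidence vector of an independent set is feasible, so $\kappa\le3^d$ follows from Theorem V.3(a).

For the construction, list the vectors of $\{-1,0,1\}^{d-2}$ as $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_M$, where $M=3^{d-2}$. Put $b_l=5^{-l}$ and
$$\mathbf p_l=\big((1-b_l^2)\boldsymbol\sigma_l,\ b_l,\ 1\big)\in\mathbb R^d.$$
We realize the star with center $\mathbf 0$ and the $2M$ leaves $\pm\mathbf p_l$. The set $K_0$ of Lemma III.1 is then the convex hull of the leaves.

The vectors $\pm(\mathbf p_l+\mathbf p_m)$ have last coordinate $\pm2$, so they lie outside $K_0$. By symmetry, it remains to exclude $\mathbf p_l-\mathbf p_m$ for $l<m$. Choose a coordinate $k\le d-2$ and a sign $s$ with $s(\sigma_{l,k}-\sigma_{m,k})\ge1$, and define
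$$\varphi(\mathbf z)=sz_k+2b_lz_{d-1}.$$
For every index $j$,
$$-1\le\varphi(\mathbf p_j)\le1-b_j^2+2b_lb_j\le1+b_l^2.$$
A point of $K_0$ with last coordinate zero has the form $(\mathbf q-\tilde{\mathbf q})/2$, where $\mathbf q$ and $\tilde{\mathbf q}$ are convex combinations of the $\mathbf p_j$. At such a point $\varphi$ is at most $1+b_l^2/2$. The vector $\mathbf p_l-\mathbf p_m$ has last coordinate zero, and $b_m\le b_l/5$ gives
$$\varphi(\mathbf p_l-\mathbf p_m)\ge1-b_l^2-b_m^2+2b_l(b_l-b_m)\ge1+\tfrac{14}{25}b_l^2.$$
It therefore lies outside $K_0$. Lemma III.1 realizes the star, whose interference degree is $2M$.

For the last assertion, let $\mathbf y,\mathbf z$ be distinct leaves with $0<\|\mathbf z\|\le\|\mathbf y\|\le1$. Let $\hat{\mathbf y}=\mathbf y/\|\mathbf y\|$ and $\hat{\mathbf z}=\mathbf z/\|\mathbf z\|$. Then
$$1<\|\mathbf y-\mathbf z\|\le\|\mathbf y\|-\|\mathbf z\|+\|\mathbf z\|\,\|\hat{\mathbf y}-\hat{\mathbf z}\|,$$
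which forces $\|\hat{\mathbf y}-\hat{\mathbf z}\|>1$. The $2M$ translates $2\hat{\mathbf y}+K$ thus touch $K$ and are pairwise disjoint. ∎

### I. Proof of Theorem VI.2

*Proof:* Put $n=4m$. For $0\le i,j<n$, let $\mathbf u_i$ and $\mathbf v_j$ be the Euclidean unit vectors at angles $2i\pi/n$ and $(2j+1)\pi/n$. The angle between them is an odd multiple of $\pi/n$, whereas $\pi/2$ is an even multiple. Hence $\mathbf u_i'\mathbf v_j\ne0$.

Let $A_i$ be the disk with center $\mathbf u_i$ and radius $1-\eta$. Let $B_j$ be the disk with center $(R+1)\mathbf v_j$ and radius $R$. Squaring the distance between their centers shows that $A_i$ meets $B_j$ exactly when
$$\mathbf u_i'\mathbf v_j\ge\eta+\frac{1-\eta^2}{2(R+1)}.$$
For sufficiently small $\eta>0$ and sufficiently large $R$, the conflicts are therefore as follows.

- Two disks of the same ring conflict unless their directions are opposite.
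- The disks $A_i$ and $B_j$ conflict exactly when $\mathbf u_i'\mathbf v_j>0$.

Among any three disks, two belong to the same ring. If these two are disjoint, they are opposite, and every other disk meets at least one of them. Thus $\alpha=2$.

A clique within one ring contains no opposite pair, so it has at most $2m$ disks. Consider a clique with $a\ge1$ small disks and $b\ge1$ large disks. Fix one disk of each kind, and represent their directions by real angles $\phi_0,\psi_0$ with $|\phi_0-\psi_0|<\pi/2$. Represent the small disks of the clique by angles $\phi$ within $\pi/2$ of $\psi_0$, and its large disks by angles $\psi$ within $\pi/2$ of $\phi_0$.

Every such pair has $|\phi-\psi|<3\pi/2$ and $\cos(\phi-\psi)>0$. Hence $|\phi-\psi|<\pi/2$, and so $|\phi-\psi|\le\pi/2-\pi/n$. Directions within a ring are at least $2\pi/n$ apart, which gives
$$(a+b-2)\frac{2\pi}n\le(\max\phi-\min\psi)+(\max\psi-\min\phi)\le\pi-\frac{2\pi}n.$$
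Therefore $a+b\le2m+1$. One large disk and the $2m$ small disks that it meets attain this bound, so $\omega=2m+1$. As in Sec. VIII-C, we obtain $\Gamma(\mathscr G)\ge8m/(2\omega)=2-2/\omega$ and $\chi\ge4m=2\omega-2$.

Finally, place the links at the points $(\mathbf u_i,0)$ and $(\mathbf v_j,\sqrt2)$ of Euclidean $\mathbb R^3$. Within a ring, the squared distance is 4 for opposite points and is smaller otherwise. Between the rings it is $4-2\mathbf u_i'\mathbf v_j$. A distance threshold slightly below 2 gives the same graph, and rescaling puts it in the form (1). ∎
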